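# Finite-Sample Optimality of Causal Effect Estimates in Gaussian DAGs and CPDAGs via Free Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimate collapsibility shows when the maximum likelihood estimate (MLE) of a causal effect survives the removal of variables. This paper asks how good that estimate is at a fixed sample size. For Gaussian directed acyclic graphs (DAGs), we give a necessary and sufficient graphical condition for a total effect to have a uniformly minimum variance unbiased estimator. When such an estimator exists, it is the MLE. The condition fails for every nonzero effect identified by a completed partially directed acyclic graph (CPDAG). We then bound the loss in every DAG: with $O(L^2(d+L))$ additional observations, the MLE is at least as precise as every unbiased estimator at every parameter value. Here $L$ is the length of the longest causal path and $d$ is the largest in-degree on such paths. The bound does not depend on the sample size, the number of variables or the parameters, and its order in $d$ is optimal. A companion lower bound covers biased estimators.

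**Keywords:** Causal effect; Completed partially DAGs; Estimate collapsibility; Minimum variance unbiased estimation; Deficiency

## 1. Introduction

A causal graph usually offers many ways to estimate one effect from observational data. One may adjust for the parents of the treatment, as in the IDA algorithm (Maathuis et al., 2009), adjust for another valid set, or multiply regression coefficients along causal paths. In a Gaussian network all these estimators are unbiased, but their variances can differ greatly.

The general comparisons available are asymptotic. Henckel et al. (2022) and Rotnitzky and Smucler (2020) identified the asymptotically optimal adjustment set. Guo and Perković (2022) proved that recursive least squares, which is the Gaussian MLE, is asymptotically efficient among regular estimators based on the sample covariance. Guo et al. (2023) characterized the variables needed for asymptotic efficiency in nonparametric networks. These conclusions need not hold at a fixed sample size. The asymptotically optimal adjustment set can be beaten (Rutsch et al., 2025), and least squares with exogenous controls can be dominated by another unbiased estimator (Spiess, 2017). First-order theory also gives only a zero variance bound when every causal path contains two vanishing coefficients.

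Collapsibility, in contrast, is an exact property. Building on Xie and Geng (2009), Deng et al. (2026) characterized the minimal sets that preserve the MLE of a marginal distribution as strong d-convex hulls. They used these hulls to estimate causal effects in CPDAGs. This raises a question about the estimate being preserved. When is it optimal in finite samples, and how much could another estimator gain, possibly by using the discarded variables? Our contributions are as follows.

(i) We introduce *free edges*. A total effect has a uniformly minimum variance unbiased estimator (UMVUE) exactly when the free parents of the outcome d-separate it from an intervention node attached to the treatment (Theorem 1). No nonzero effect identified by a CPDAG satisfies this condition.

(ii) In every Gaussian DAG, a fixed number of additional observations makes the MLE at least as precise as every unbiased estimator, uniformly over all parameters and sample sizes (Theorem 2). This is a non-asymptotic bound on deficiency in the sense of Hodges and Lehmann (1970). It needs no faithfulness or eigenvalue condition, and the number of variables may exceed the sample size.

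(iii) We prove a finite-sample local minimax bound for arbitrary estimators, in which the variance of the MLE appears with leading constant one (Theorem 3).

The algebraic tool behind (i) is classical. Wijsman (1958) constructed unbiased estimators of zero from differential operators. Kagan and Palamodov (1967) and Unni (1978) related UMVUEs in algebraic exponential families to translation invariance of the parameter variety. We prove the version we need, determine the invariant directions for DAGs, and deduce the causal criterion. The proof of (ii) uses the higher-order bounds of Bhattacharyya (1946), with error estimates that do not depend on the dimension.

Section 2 fixes the notation. Section 3 studies free edges and proves the criterion. Section 4 proves the bounds for arbitrary DAGs, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Causal Graphs

Let $G=(V,E)$ be a DAG with a fixed topological order. We write $pa(v)$ for the parents of $v$, and $An(v)$ for its ancestors together with $v$. For $A\subseteq V$, the set $fa(A)$ consists of $A$ and all parents of its members, and $G_A$ is the induced subgraph. The set $A$ is *ancestral* if $fa(A)=A$.

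A v-structure is a triple $a\to c\leftarrow b$ with $a,b$ non-adjacent. The moral graph joins two vertices whenever both lie in some $fa(v)$. Let $\delta(G)$ be its degeneracy: the least $k$ such that, in some ordering, every vertex has at most $k$ earlier moral neighbors. It lies between the largest in-degree and the size of the largest Markov blanket. Markov equivalent DAGs are those with the same skeleton and v-structures, and their class is represented by a CPDAG.

We fix a treatment $x$ and an outcome $y$, where $x$ is a proper ancestor of $y$. Let $M$ be the set of vertices other than $x$ on directed paths from $x$ to $y$. Let $L$ be the largest number of edges on such a path, and put $d=\max_{v\in M}|pa(v)|$.

### 2.2. Gaussian Networks, Unbiasedness and Collapsibility

The model is
$$X_v=\sum_{u\in pa(v)}\beta_{vu}X_u+\varepsilon_v,\qquad \varepsilon_v\sim N(0,\omega_v)\ \text{independently},$$
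with parameter $\theta=(\beta,\omega)\in\Theta=\mathbb R^E\times(0,\infty)^V$ and covariance matrix $\Sigma$. We observe $n$ independent copies. The data column of $v$ is $\mathbf X_v\in\mathbb R^n$, and $S_{ab}=\mathbf X_a^\top\mathbf X_b$.

Let $\tau_v$ be the total effect of $x$ on $v$. Thus $\tau_x=1$, and $\tau_v=\beta_v^\top\tau_{pa(v)}$ for $v\ne x$. The target is $\tau=\tau_y$. Its MLE, written $\hat\tau$ or $\hat\tau^{(n)}$, follows the same recursion with
$$\hat\beta_v=S_{pa(v),pa(v)}^{-1}S_{pa(v),v}.$$

A statistic is *unbiased* for a target if it is integrable and has the correct mean at every $\theta$. It is *null* if it is unbiased for zero. Let $\mathrm{MV}_n(\theta)$ be the infimum of $\operatorname{Var}_\theta T$ over all unbiased estimators $T$ of $\tau$. The estimators in this infimum may be tailored to $\theta$.

**Definition 1.** An unbiased estimator is *best at $\theta$* if its variance at $\theta$ is finite and minimal among unbiased estimators of the same target. It is a *UMVUE* if it is best at every $\theta$.

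By expanding $\operatorname{Var}_\theta(T+cU)$, one sees that $T\in L^2(P_\theta)$ is best at $\theta$ if and only if
$$E_\theta(TU)=0\quad\text{for every null }U\in L^2(P_\theta).\tag{1}$$
In particular, the statistics that are best at $\theta$ form a linear space.

**Lemma 1.** If $n\ge d+2$, then $\hat\tau$ is unbiased and has finite variance.

*Proof.* The estimator is a sum, over paths $x=v_0\to\dots\to v_k=y$, of products $\prod_i\hat\beta_{v_iv_{i-1}}$. We have $|\hat\beta_{v_iv_{i-1}}|\le|\mathbf X_{v_i}|/D_i$, where $D_i$ is the distance from $\mathbf X_{v_{i-1}}$ to the span of the other parent columns of $v_i$.

The data density times any polynomial is bounded by a multiple of a density with independent $N(0,\sigma^2)$ entries. Under that density, $D_i^2/\sigma^2$ is chi-squared with at least three degrees of freedom, given all columns except $\mathbf X_{v_{i-1}}$. Moreover, $D_i$ does not involve $\mathbf X_{v_j}$ for $j\ge i$. Integrating out $\mathbf X_{v_{k-1}},\dots,\mathbf X_{v_0}$ in this order shows that $\prod_iD_i^{-2}$ is integrable, so the variance is finite.

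Finally, $\hat\beta_v$ has conditional mean $\beta_v$ given the earlier columns. Successive conditioning proves unbiasedness. ∎

A set is strongly d-convex exactly when it is ancestral in some Markov equivalent DAG (Deng et al., 2026, Lemma 1). The argument of Fraser (1956) shows that collapsing onto such a set loses nothing in finite samples.

**Lemma 2.** Let $H$ be ancestral in a DAG Markov equivalent to $G$, and suppose that a target depends only on the law of $X_H$. Then its minimum variance at $\theta$ is unchanged if only $\mathbf X_H$ is observed. Any estimator that is best at $\theta$ is a function of $\mathbf X_H$.

*Proof.* Markov equivalent DAGs have the same Gaussian model. Hence the law of $X_H$ and the conditional law of the other variables vary independently. If $T$ is unbiased, then so is $E_\theta(T\mid\mathbf X_H)$, as we see by varying the first law and holding the second fixed. Its variance at $\theta$ is smaller than that of a square-integrable $T$ unless the two agree almost surely. ∎

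## 3. Identifying the Effects with a UMVUE

We first describe the statistics from which UMVUEs can be built. We then decide when they suffice for a total effect.

### 3.1. Properties of Free Edges

**Definition 2.** The *core* $C$ of $G$ consists of the vertices $v$ for which $G_{An(v)}$ has no v-structure. Put $N(b)=An(b)\setminus C$. An edge $a\to b$ is *free* if $a\in C$ and $a$ is adjacent to every other vertex of $fa(N(b))$. In this case $a$ is a *free parent* of $b$.

A pair $\{a,b\}$, with $a=b$ allowed, is *free* if it is a free edge or if $a=b\in C$. We write $S_{\rm free}$ for the collection of $S_{ab}$ over free pairs.

The core is ancestral, and every edge inside it is free. A vertex belongs to $C$ exactly when its parents belong to $C$ and are pairwise adjacent.

Let $s$ be the vector of those $S_{ab}$ for which $a=b$ or $a,b$ are moral neighbors. The data density is proportional to $\exp\{-\langle\eta(\theta),s\rangle\}$, where $\eta(\theta)$ is the coefficient vector of the quadratic form
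$$\tfrac12\sum_v\varepsilon_v^2/\omega_v,\qquad \varepsilon_v=X_v-\beta_v^\top X_{pa(v)}.$$
The derivatives of this form with respect to $\theta$ span
$$\mathcal T_\theta=\operatorname{span}\{\varepsilon_v^2,\ \varepsilon_vX_u:\ v\in V,\ u\in pa(v)\}.$$
These generators are linearly independent, so $\eta$ is an immersion.

**Lemma 3.** The monomial $X_aX_b$ lies in $\mathcal T_\theta$ for every $\theta$ if and only if $\{a,b\}$ is free.

*Proof.* Call a pair *tangent* if it has the first property. Taking $\beta=0$ shows that the vertices of a tangent pair are equal or adjacent.

Each generator belonging to $v$ is $\varepsilon_v$ times a linear form in $\varepsilon_v$ and earlier residuals. Hence an element of $\mathcal T_\theta$ involving only variables before $b$ is a combination of generators belonging to vertices before $b$. Those generators do not depend on $\beta_b$. Substitute $X_b=\varepsilon_b+\sum_u\beta_{bu}X_u$ and vary $\beta_b$. This gives two rules:

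(a) $\{b,b\}$ is tangent if and only if $\{u,u'\}$ is tangent for all $u,u'\in pa(b)$.

(b) For $a\in pa(b)$, the pair $\{a,b\}$ is tangent if and only if $\{a,u\}$ is tangent for all $u\in pa(b)$.

We use induction on the position of $b$. The condition in (a) says that the parents of $b$ lie in $C$ and are pairwise adjacent, which means $b\in C$.

If $b\in C$, the condition in (b) holds and $a\to b$ is free. If $b\notin C$, the condition says that $a\in C$, that $a$ is adjacent to the other parents of $b$, and that $a\to u$ is free for every parent $u\notin C$. Since
$$fa(N(b))=fa(b)\cup\bigcup_{u\in pa(b)}fa(N(u)),$$
this is equivalent to freeness of $a\to b$. ∎

Lemma 3 shows in particular that Markov equivalent DAGs have the same free pairs.

**Lemma 4.** An unbiased estimator that is a function of $S_{\rm free}$ is best wherever its variance is finite.

*Proof.* Let $z$ be a vector supported on the free pairs. By Lemma 3, the constant vector field $z$ is everywhere tangent to $\eta(\Theta)$. Following its flow gives $\eta(\theta)+z\in\eta(\Theta)$ for all sufficiently small such $z$. Every null $U$ therefore satisfies $E_\theta(Ue^{-\langle z,s\rangle})=0$ for these $z$. Uniqueness of Laplace transforms gives $E_\theta(U\mid S_{\rm free})=0$, and (1) follows. ∎

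For the converse, let $O$ be the open set of values of $s$ at data points where the map $\mathbf X\mapsto s$ is a submersion.

**Lemma 5.** Let $n>\delta(G)$. Then $O$ is nonempty. Suppose that $T=t(s)$ is best at every point of a set that is not Lebesgue null. Then $\partial t/\partial s_{ab}=0$ on $O$, in the sense of distributions, for every coordinate $\{a,b\}$ that is not free.

*Proof.* Order the vertices as in the definition of $\delta(G)$. With respect to $\mathbf X_v$, the gradients of $S_{vv}$ and of $S_{vu}$ for earlier moral neighbors $u$ are $2\mathbf X_v$ and $\mathbf X_u$. They are linearly independent for generic data. The Jacobian is block triangular, so $O\neq\emptyset$.

Let $\mathcal Z$ be the complex Zariski closure of $\eta(\Theta)$. Its ideal $\mathcal I$ is generated by real polynomials.

*Step 1: differential equations.* Near a submersion point, choose data coordinates $(s,r)$ on a product of open sets, with volume element $J(s,r)\,ds\,dr$. Take a real $q\in\mathcal I$ and smooth compactly supported functions $\chi_1(s),\chi_2(r)$ with $\int\chi_2=1$. Define
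$$U=(q(\partial_s)\chi_1)(s)\,\chi_2(r)/J(s,r).$$
This statistic is bounded. Integration by parts shows that its mean is a multiple of $q(\eta(\theta))$, so it is null.

The function $\theta\mapsto E_\theta(TU)$ is real analytic. By (1) it vanishes on a non-null set, hence everywhere. A second integration by parts gives $q(\eta-\partial_s)t=0$ for $\eta\in\eta(\Theta)$. The expression is polynomial in $\eta$, so this holds for every $\eta\in\mathcal Z$. Consequently, $h(-\partial_s)t=0$ for every polynomial $h(z)$ in the ideal
$$\mathcal J=\langle\,q(\eta+z):q\in\mathcal I,\ \eta\in\mathcal Z\,\rangle.$$

*Step 2: the ideal $\mathcal J$.* Its zero set is $\Lambda=\{z:\mathcal Z+z\subseteq\mathcal Z\}$. We claim that
$$\Lambda=\bigcap_{q\in\mathcal I,\ \eta\in\mathcal Z}\ker dq_\eta.\tag{2}$$
If $z\in\Lambda$, the polynomial $k\mapsto q(\eta+kz)$ vanishes at all positive integers, so $dq_\eta(z)=0$. Conversely, if $z$ lies in the right side, differentiation along $z$ maps $\mathcal I$ into itself. Taylor's formula then gives $q(\eta+z)=0$. This proves (2), and $\Lambda$ is a linear space.

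At each point of $\Lambda$, the differentials of the generators of $\mathcal J$ have common kernel $\Lambda$, by (2). The Jacobian criterion shows that $\mathcal J$ is radical. By the Nullstellensatz, $\mathcal J$ contains every linear form that vanishes on $\Lambda$.

*Step 3: the space $\Lambda$.* Rescaling the variables preserves the model and multiplies coordinate $\{a,b\}$ by $\lambda_a\lambda_b$, with arbitrary $\lambda_v>0$. Distinct pairs have distinct weights, so the invariant subspace $\Lambda$ is spanned by coordinate vectors.

By (2), each such vector is tangent to $\mathcal Z$ at every smooth point. It therefore lies in $\mathcal T_\theta$ for generic $\theta$, and for every $\theta$ by continuity. Lemma 3 shows that its pair is free. Thus $z_{ab}\in\mathcal J$ whenever $\{a,b\}$ is not free, and Step 1 completes the proof. ∎

**Proposition 1.** Let $n\ge|V|$. A statistic that is square integrable at every $\theta$ is a UMVUE of its mean if and only if it is almost surely a function of $S_{\rm free}$.

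*Proof.* Sufficiency is Lemma 4. By the Rao–Blackwell theorem, a UMVUE is a function of $s$. The law of $s$ is carried by the projection of the positive definite cone, which is a convex open subset of $O$. On this set, Lemma 5 shows that the function depends only on the free coordinates. ∎

### 3.2. The Criterion and an Algorithm

For a total effect there is only one candidate.

**Lemma 6.** Let $n\ge d+2$. If an unbiased estimator $T$ of $\tau$ is best on a set of positive Lebesgue measure, then $T=\hat\tau$ almost surely.

*Proof.* We use induction on $|An(y)|$, allowing targets that are constant. For those the claim is immediate. By Lemma 2 and Fubini's theorem, we may assume $V=An(y)$. Put $P=pa(y)$, and let $\mathbf X^-$ and $\theta^-$ be the data and parameters of $V\setminus\{y\}$.

Fix $\theta$ at which $T$ is best. Let $\boldsymbol\varepsilon=\mathbf X_y-\mathbf X_P\beta_y$, and let $\Pi$ project onto the column space of $\mathbf X_P$. Define
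$$T'=E_\theta(T\mid\mathbf X^-)+\omega_y^{-1}\boldsymbol\varepsilon^\top\Pi\,E_\theta(T\boldsymbol\varepsilon\mid\mathbf X^-).$$
This is an orthogonal projection of $T$ in $L^2(P_\theta)$. It is integrable at every parameter, because $T$ remains integrable when $\omega_y$ is increased and hence $|T||\boldsymbol\varepsilon|$ is integrable.

The score for $\beta_y$ is $\mathbf X_P^\top\boldsymbol\varepsilon/\omega_y$, and $\tau$ is linear in $\beta_y$. Therefore, for every $\theta'$,
$$E_{\theta'}T'=\tau(\theta'^-,\beta_y)+(\beta_y'-\beta_y)^\top\nabla_{\beta_y}\tau(\theta'^-,\beta_y)=\tau(\theta').$$
Minimality forces $T=T'$. Hence $T=t_0+\hat\beta_y^\top t$ for statistics $t_0$ and $t=(t_u)_{u\in P}$ of $\mathbf X^-$.

At any parameter, $E(T\mid\mathbf X^-)=t_0+\beta_y^\top t$. Thus $t_0$ is null and $t_u$ is unbiased for $\tau_u$. Wherever $T$ is best, (1) shows that $t_0+\beta_y^\top t$ is best at $\theta^-$ in the smaller model. By Fubini's theorem, for a positive-measure set of $\theta^-$, this holds for values of $\beta_y$ that affinely span $\mathbb R^P$. By linearity, $t_0$ and all $t_u$ are best on that set. Induction gives $t_0=0$ and $t_u=\hat\tau_u$, so $T=\hat\tau$. ∎

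Let $G^+$ be obtained from $G$ by adding an intervention node $I$ and the single edge $I\to x$.

**Theorem 1.** Let $n\ge\delta(G_{An(y)})+2$, and let $F$ be the set of free parents of $y$. The following statements are equivalent:

(i) The total effect $\tau$ has a UMVUE.

(ii) Some unbiased estimator of $\tau$ is best on a set of positive Lebesgue measure.

(iii) The MLE $\hat\tau$ is a UMVUE.

(iv) The set $F$ d-separates $I$ from $y$ in $G^+$.

If they fail, then $\operatorname{Var}_\theta\hat\tau>\mathrm{MV}_n(\theta)$ for almost every $\theta$.

*Proof.* By Lemma 2 we may assume $V=An(y)$. In a Gaussian network on $G^+$, the vector $\operatorname{Cov}(X_V,X_I)$ is proportional to $(\tau_v)_{v\in V}$, and the law of $X_V$ ranges over the model of $G$. For Gaussian networks, d-separation is equivalent to vanishing of the corresponding partial covariance at all parameters (Spirtes et al., 2000). Hence (iv) is equivalent to
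$$\tau=\Sigma_{yF}\Sigma_{FF}^{-1}\tau_F\quad\text{for all }\theta,\tag{3}$$
where the right side is zero if $F=\emptyset$.

Suppose that (3) holds. The set $F$ is complete and lies in the core, so every covariance in (3) belongs to a free pair. The likelihood equations equate the fitted and sample means of every form in $\mathcal T_{\hat\theta}$. By Lemma 3, $\hat\Sigma_{ab}=S_{ab}/n$ for free pairs. Therefore
$$\hat\tau=S_{yF}S_{FF}^{-1}\hat\tau_F.$$
The vector $\hat\tau_F$ uses only families inside the core, so $\hat\tau$ is a function of $S_{\rm free}$. Lemmas 1 and 4 give (iii). Clearly (iii) implies (i), and (i) implies (ii).

Now suppose that $\hat\tau$ is best on a non-null set. By Lemma 6, this is implied by (ii). With $P=pa(y)$, the MLE is the rational function $S_{yP}S_{PP}^{-1}\hat\tau_P$ of $s$. Its derivative with respect to $S_{uy}$ is $(S_{PP}^{-1}\hat\tau_P)_u$. For $u\in P\setminus F$, this derivative vanishes on $O$ by Lemma 5, and hence identically.

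Evaluating at $S=\Sigma$ shows that $\Sigma_{PP}^{-1}\tau_P$ is supported on $F$. Thus $\tau_P=\Sigma_{PF}\Sigma_{FF}^{-1}\tau_F$, and multiplication by $\beta_y^\top$ gives (3). This proves that (ii) implies (iv), and also proves the last assertion. ∎

**Algorithm 1** (Deciding whether a UMVUE exists).

1. In topological order, put a vertex in $C$ if its parents lie in $C$ and are pairwise adjacent.
2. Compute $D=fa(An(y)\setminus C)$.
3. Let $F$ consist of the vertices of $pa(y)\cap C$ adjacent to all other vertices of $D$.
4. Return whether $F$ d-separates $I$ from $y$ in $G^+$.

With constant-time adjacency queries, Step 1 takes $O(|V|+\sum_v|pa(v)|^2)$ time. The other steps take $O(|V|+|E|)$ time.

**Example 1.** If $G_{An(y)}$ has no v-structure, then $F=pa(y)$ and the MLE is a UMVUE. This condition is not necessary. Take $x\to m_1\to y$, $x\to m_2\to y$ and $x\to y$. Here $F=\{x\}$, and the UMVUE is $S_{xy}/S_{xx}$. If the edge $x\to y$ is deleted, then $F=\emptyset$ and no UMVUE exists.

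**Example 2.** Take $a\to x\leftarrow b$ and $x\to y$, with $n\ge4$. The MLE $S_{xy}/S_{xx}$ ignores $a$ and $b$, and it is the UMVUE if only $x,y$ are observed. In the full graph, $F=\emptyset$. Discarding $a,b$ therefore preserves the MLE but strictly increases the minimum variance at almost every parameter. The strong d-convex hull of $\{x,y\}$ retains both variables.

A CPDAG identifies the effect exactly when no possibly directed path from $x$ to $y$ begins with an undirected edge (Perković, 2020). This is incompatible with exact optimality.

**Corollary 1.** Let $n$ be as in Theorem 1. If the CPDAG of $G$ identifies the effect of $x$ on its descendant $y$, then that effect has no UMVUE.

*Proof.* The core is ancestral and has a chordal skeleton. Reorienting it without cycles or v-structures gives a Markov equivalent DAG, and any chosen edge can be given either direction in this way. Thus all core edges are undirected in the CPDAG.

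Suppose that (iv) holds. If $y\in C$, any directed path from $x$ to $y$ begins with a core edge. The same is true if $x\notin F$, because the path must then meet $F\subseteq C$ after $x$.

Otherwise $x\in F$ and $y\notin C$. The first vertex $c$ of $N(y)$ has two non-adjacent parents in $C$. Choose one of them, $z\ne x$. By freeness, $x$ is adjacent to $z$. Following $x-z$ by a directed path of $G$ through $c$ to $y$ gives a possibly directed path that begins with an undirected edge. In every case the effect is not identified. ∎

## 4. Near-Optimality in Arbitrary DAGs

We now bound the loss when no UMVUE exists. Put
$$\Delta=\lceil K_0L^2(d+L)\rceil,\qquad \alpha=\sqrt{(d+L)/n},$$
where $K_0$ is a sufficiently large absolute constant. The letter $K$ denotes absolute constants that may change between occurrences and do not depend on $K_0$. For a random vector or matrix, $\|\cdot\|_q$ is the $L^q$ norm of its Euclidean or operator norm.

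### 4.1. Comparison with a Polynomial in the Scores

Fix $\theta$. Let $A_{vu}$ be the total effect of $u$ on $v$, with $A_{vv}=1$, and let $\Sigma_v=\Sigma_{pa(v),pa(v)}$. Consider perturbed coefficients
$$\beta'_v=\beta_v+\sqrt{\omega_v/n}\;\Sigma_v^{-1/2}\zeta_v,\qquad v\in M,\tag{4}$$
and write $\tau'_v$ for the resulting effects of $x$. Put $f_v=\tau'_v-\beta_v^\top\tau'_{pa(v)}$. Solving this triangular system gives $\tau'_v=\sum_uA_{vu}f_u$. For $v\in M$, we also have $f_v=(\beta_v'-\beta_v)^\top\tau'_{pa(v)}$. Consequently,
$$f_x=1,\qquad f_v=\zeta_v^\top\phi_v,\qquad \phi_v=\sum_{u\in M\cup\{x\}}b_{vu}f_u,\qquad \tau'-\tau=\sum_{v\in M}A_{yv}f_v.\tag{5}$$
Here $b_{vu}=\sqrt{\omega_v/n}\,\Sigma_v^{-1/2}A_{pa(v),u}$ is a nonrandom vector. It is zero unless $u$ is a proper ancestor of $v$. Define the positive numbers
$$m_x=1,\qquad m_v=\sum_u|b_{vu}|^2m_u,\qquad Q=\sum_{v\in M}A_{yv}^2m_v.$$

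Under $\theta$, the matrix $Z_v=\mathbf X_{pa(v)}\Sigma_v^{-1/2}$ has independent standard normal entries. Put
$$W_v=Z_v^\top Z_v/n,\qquad \xi_v=Z_v^\top(\mathbf X_v-\mathbf X_{pa(v)}\beta_v)/\sqrt{n\omega_v}.$$
Given the earlier columns, $\xi_v\sim N(0,W_v)$.

The choice $\zeta_v=W_v^{-1}\xi_v$ in (4) gives the MLE, and we keep the symbols $f_v,\phi_v$ for this choice. The choice $\zeta_v=\xi_v$ gives a polynomial $\tilde\tau$ in the scores, and we write $g_v,\gamma_v$ for the corresponding quantities in (5).

We use three standard facts.

**(F1)** If $D_j$ are the initial value and the increments of a Euclidean-valued martingale, then $\|\sum_jD_j\|_q^2\le K\sum_j\|D_j\|_q^2$ for $2\le q\le8$. This follows from Burkholder (1988) and Minkowski's inequality.

**(F2)** A Euclidean-valued polynomial $h$ of degree at most $k$ in Gaussian variables satisfies $\|h\|_q\le(q-1)^{k/2}\|h\|_2$ for $q\ge2$ (Janson, 1997, Chapter 5, with Minkowski's inequality). Hölder's inequality with $1/q=1/2-1/(8L)$ then gives, for $k\le2L$ and any random matrix $R$,
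$$\|Rh\|_2\le e\,\|R\|_{8L}\|h\|_2.\tag{6}$$

**(F3)** The singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt n$, except with probability at most $2e^{-t^2/2}$ (Davidson and Szarek, 2001). If $n\ge2k+2$ and $t\ge2e$, the least singular value is below $\sqrt n/t$ with probability at most $(2e/t)^{n/2}$ (Halko et al., 2011, Proposition A.3). For $n\ge\Delta$, these bounds give
$$\|W_v^{-1/2}\|_{16L}\le K,\qquad \|W_v-\mathrm{Id}\|_{16L}\le K\alpha,\qquad P\big(\|W_v^{-1/2}\|_{\rm op}>1+1/L\big)\le2e^{-n/(32L^2)}.\tag{7}$$

**Lemma 7.** For $n\ge\Delta$,
$$\operatorname{Cov}(\hat\tau,\tilde\tau)=Q,\qquad \operatorname{Var}\tilde\tau\le(1+KL\alpha)Q\le2Q,\qquad E(\hat\tau-\tilde\tau)^2\le KL^2\alpha^2Q.$$

*Proof.* Both $(f_v)_{v\in M}$ and $(g_v)_{v\in M}$ are square-integrable martingale difference sequences in topological order. Terms belonging to distinct vertices are therefore orthogonal, also to $f_x=g_x=1$. Let $\ell(v)\le L$ be the length of the longest directed path from $x$ to $v$. We have $\ell(u)<\ell(v)$ whenever $b_{vu}\ne0$.

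*Step 1: the first two assertions.* Conditioning on the earlier columns gives
$$E(f_vg_v)=E(\phi_v^\top\gamma_v)=\sum_u|b_{vu}|^2E(f_ug_u).$$
By induction $E(f_vg_v)=m_v$, so the covariance is $Q$.

The vector $\gamma_v$ is a polynomial of degree at most $2L$ in the data. By (6) and (7),
$$Eg_v^2=E(\gamma_v^\top W_v\gamma_v)\le(1+K\alpha)\sum_u|b_{vu}|^2Eg_u^2.$$
Hence $Eg_v^2\le(1+K\alpha)^{\ell(v)}m_v$. Since $L\alpha\le K_0^{-1/2}$, this proves the variance bound. It also gives $\|\gamma_v\|_2^2\le2m_v$.

*Step 2: fourth moments.* Define $q_\ell\in[4,8]$ by $1/q_\ell=1/8+\ell/(8L)$ for $0\le\ell\le L$. Given the earlier columns, $f_v$ is centered normal with standard deviation $|W_v^{-1/2}\phi_v|$. For $\ell=\ell(v)$, Hölder's inequality, (7) and (F1) give
$$\|f_v\|_{q_\ell}^2\le K\|\phi_v\|_{q_{\ell-1}}^2\le K\sum_u|b_{vu}|^2\|f_u\|_{q_{\ell(u)}}^2.$$
Induction yields $\|\phi_v\|_4\le K^L\sqrt{m_v}$. By (F2) and Step 1, the same bound holds for $\gamma_v$.

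*Step 3: the difference.* Conditioning once more gives
$$\|f_v-g_v\|_2=\big\|W_v^{-1/2}(\phi_v-\gamma_v)+W_v^{-1/2}(\mathrm{Id}-W_v)\gamma_v\big\|_2.$$
The second summand has norm at most $K\alpha\sqrt{m_v}$, by (6) and (7). Split the first summand according to the event in (7). On that event, use Hölder's inequality with exponents $8,8,4$ and Step 2. The first summand then has norm at most
$$(1+1/L)\|\phi_v-\gamma_v\|_2+K^Le^{-n/(256L^2)}\sqrt{m_v}.$$
Put $\lambda=n/L^2\ge K_0(d+L)$. For sufficiently large $K_0$,
$$K^Le^{-\lambda/256}\le e^{-\lambda/512}\le\lambda^{-3/2}\le\alpha.$$

Let $r_\ell$ be the maximum of $\|f_v-g_v\|_2/\sqrt{m_v}$ over vertices with $\ell(v)\le\ell$. Orthogonality gives $\|\phi_v-\gamma_v\|_2\le r_{\ell(v)-1}\sqrt{m_v}$. Thus
$$r_0=0,\qquad r_\ell\le(1+1/L)r_{\ell-1}+K\alpha,$$
and so $r_L\le KL\alpha$. The last assertion follows from (5) and orthogonality. ∎

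### 4.2. Unbiased Estimators

**Theorem 2.** For every Gaussian DAG, every pair $x,y$ as above and every $\theta\in\Theta$, the following hold:

(i) If $n\ge\Delta$, then
$$\mathrm{MV}_n(\theta)\le\operatorname{Var}_\theta\hat\tau^{(n)}\le(1+\Delta/n)\,\mathrm{MV}_n(\theta).$$

(ii) For every $n\ge1$ and every unbiased estimator $T$ based on $n$ observations of all variables,
$$\operatorname{Var}_\theta\hat\tau^{(n+\Delta)}\le\operatorname{Var}_\theta T.$$

*Proof.* (i) The first inequality follows from Lemma 1. For the second, let $p_\theta$ be the data density. A directed path visits each vertex once, so $\tilde\tau$ is a linear combination of products of scores $\partial\log p_\theta/\partial\beta_{vu}$ with distinct $v$. Since the likelihood factorizes over vertices, each such product is a mixed derivative of $p_\theta$ divided by $p_\theta$.

Let $T$ be unbiased with finite variance at $\theta$. The null statistic $T-\hat\tau$ lies in $L^2(P_\theta)$, so its mean can be differentiated under the integral at $\theta$. It follows that $T-\hat\tau$ is orthogonal to $\tilde\tau$. By Lemma 7 and the Cauchy–Schwarz inequality,
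$$\operatorname{Var}_\theta T\ge Q_0:=Q^2/\operatorname{Var}\tilde\tau\ge Q/2.$$
The number $Q_0$ is also the squared norm of the projection of $\hat\tau-\tau$ onto the line spanned by $\tilde\tau-\tau$. Therefore
$$\operatorname{Var}\hat\tau\le Q_0+E(\hat\tau-\tilde\tau)^2\le(1+KL^2\alpha^2)Q_0\le(1+\Delta/n)\operatorname{Var}_\theta T.$$

(ii) Put $n'=n+\Delta$. Average $T$ over all ordered selections of $n$ distinct observations from $n'$. The result is unbiased and has variance at most $(n/n')\operatorname{Var}_\theta T$ (Hoeffding, 1948). Part (i) gives
$$\operatorname{Var}_\theta\hat\tau^{(n')}\le(1+\Delta/n')(1-\Delta/n')\operatorname{Var}_\theta T\le\operatorname{Var}_\theta T.\qquad∎$$

The competitors in Theorem 2 include every valid adjustment estimator, even one selected with knowledge of $\theta$. The MLE uses only the variables in $fa(M)$. Hence $\Delta$ observations compensate for discarding all other variables, including those of the strong d-convex hull outside $fa(M)$.

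**Example 3** (The order in $d$ is optimal). Let $y$ have parents $x,z_1,\dots,z_{d-1}$, with no other edges. For any fixed vector $b$, the estimator
$$\mathbf X_x^\top(\mathbf X_y-\mathbf X_zb)/S_{xx}$$
is unbiased at all parameters. Taking $b=\beta_{yz}$ shows that $\mathrm{MV}_n(\theta)\le\omega_y/\{\omega_x(n-2)\}$ for $n\ge3$.

Now fix the variances, take $n'$ observations, and give $\beta_y$ a centered spherical normal prior whose variance tends to infinity. The Bayes risk for $\tau$ increases to $\omega_y/\{\omega_x(n'-d-1)\}$, or to infinity if $n'\le d+1$. Thus *any* estimator needs at least $d-1$ additional observations to have mean squared error at most $\mathrm{MV}_n(\theta)$ for all $\theta$.

**Example 4** (The variance ratio must depend on $L$). Take a path of length $L$ from $x$ to $y$. Give each vertex after $x$ its own $d-1$ additional parents, with no further edges. The product of simple regression slopes along the path is unbiased.

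At $\beta=0$, the columns have independent lengths and uniform directions. The lengths contribute the same factor to both estimators. Averaging over directions from $y$ backwards, each edge contributes $1/n$ to the variance of this product. For the MLE, it contributes an additional factor $(n-2)/(n-d-1)$. This is the mean inverse squared length of a uniform unit vector projected off $d-1$ dimensions. Hence, for $n\ge d+2$,
$$\frac{\operatorname{Var}_\theta\hat\tau}{\mathrm{MV}_n(\theta)}\ge\Big(\frac{n-2}{n-d-1}\Big)^{L}.$$

### 4.3. Arbitrary Estimators

A biased estimator can have zero risk at one parameter, so it must be judged over nearby parameters, as in Hájek (1972). For $\rho\ge1$, let $\pi_{\theta,\rho}$ be the prior obtained from (4) with independent $\zeta_v\sim N(0,\rho\,\mathrm{Id})$, keeping the other parameters fixed. It perturbs each regression in $M$ on the scale of $\sqrt\rho$ standard errors.

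**Theorem 3.** There is an absolute constant $K_1$ such that, for every $\theta$, $\rho\ge1$, $n\ge\Delta$ and every estimator $T$,
$$\int E_{\theta'}\{T-\tau(\theta')\}^2\,\pi_{\theta,\rho}(d\theta')\ \ge\ \Big(1-\frac1\rho-K_1\sqrt{\frac{\Delta+\rho Ld^2}{n}}\Big)\operatorname{Var}_\theta\hat\tau.$$

*Proof.* We may assume that the bracket is positive, so that $a=\sqrt{\rho Ld^2/n}$ is small. Let $f_v,\phi_v$ now be given by (5) for the random $\zeta_v$. Expectations refer to the joint law of the prior and the data. Since $Ef_v^2=\rho E|\phi_v|^2$, orthogonality and induction give $E|\phi_v|^2\ge m_v$.

Given the data, the $\zeta_v$ are independent normal vectors with covariance $(\rho^{-1}\mathrm{Id}+W_v)^{-1}$. The posterior mean of $\zeta_v$ depends only on columns up to $v$. It has mean zero given the earlier columns and the earlier $\zeta_u$. Thus the variables $f_v-E(f_v\mid\mathbf X)$ are martingale differences, and the Bayes risk equals
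$$\sum_{v\in M}A_{yv}^2\,E\operatorname{Var}(f_v\mid\mathbf X).$$
Conditioning also on the earlier $\zeta_u$ and applying the Cauchy–Schwarz inequality gives
$$E\operatorname{Var}(f_v\mid\mathbf X)\ge E\{\phi_v^\top(\rho^{-1}\mathrm{Id}+W_v)^{-1}\phi_v\}\ge\frac{(E|\phi_v|^2)^2}{\rho^{-1}E|\phi_v|^2+E(\phi_v^\top W_v\phi_v)}.\tag{8}$$

It remains to bound the last expectation. For one observation, let $\mathbf e$ have coordinates $(X_w-\beta_w^\top X_{pa(w)})/\sqrt{\omega_w}$. Then $\Sigma_w^{-1/2}X_{pa(w)}=J_w^\top\mathbf e$, where $J_w$ has orthonormal columns supported on the proper ancestors of $w$. Let $\Gamma$ have column $J_w\zeta_w/\sqrt n$ for $w\in M$, and zero columns otherwise. Under $\theta'$, the vector $(\mathrm{Id}-\Gamma^\top)\mathbf e$ is standard normal. Hence
$$E(W_v\mid\zeta)=R_v^\top R_v,\qquad R_v=J_v+\sum_{k\ge1}\Gamma^kJ_v,$$
where the sum is finite.

For a fixed vector $c$, expand $\Gamma^kc=\sum_{w\in M}c_w\Gamma^{k-1}J_w\zeta_w/\sqrt n$. The term for $w$ is linear in $\zeta_w$ and otherwise involves only earlier $\zeta_u$. The terms are therefore orthogonal, and induction gives $E|\Gamma^kc|^2\le(\rho d/n)^k|c|^2$. Applying (F2) with the Frobenius norm yields
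$$\|R_v-J_v\|_{8L}\le\sqrt d\sum_{k\ge1}(8L\rho d/n)^{k/2}\le Ka.$$
By (6), $E(\phi_v^\top W_v\phi_v)=\|R_v\phi_v\|_2^2\le(1+Ka)E|\phi_v|^2$. Substituting in (8), the Bayes risk is at least $Q/(1+\rho^{-1}+Ka)$.

Finally, Lemma 7 and the triangle inequality give $\operatorname{Var}_\theta\hat\tau\le(1+KL\alpha)Q$. Combining the two bounds proves the theorem. ∎

**Remark 1.** Theorems 2 and 3 also hold for the effect of $x$ when other treatments are held fixed by intervention. Compute $A$, $M$ and $L$ in the graph with all edges into the treatments deleted. Identity (5) and the subsequent proofs are unchanged.

## 5. Conclusion

We determined when a total effect in a Gaussian DAG has a uniformly best unbiased estimator. The answer is a single d-separation involving the free parents of the outcome, and it is negative for every nonzero effect identified by a CPDAG. In every DAG, however, the MLE is within a bounded number of observations of the best unbiased precision at each parameter. This gives a finite-sample justification for graph reductions that preserve the MLE.

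The results assume zero-mean Gaussian variables, a correctly specified graph and no latent confounding. Theorem 1 does not cover sample sizes below $\delta(G_{An(y)})+2$. The absolute constants in Section 4 have not been evaluated, and the optimal dependence on $L$ remains open.
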